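# A Short Proof of the Optimal Tradeoff for Parallel Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Da Cunha, Høgsgaard and Larsen showed that the number of rounds of Boosting can be divided by any $R$ at the price of about $e^{O(dR)}$ parallel calls to the weak learner per round, where $d$ is the VC-dimension of the base class. Their analysis tracks Kullback–Leibler divergences and converts them into probabilities through the Donsker–Varadhan formula. We prove the same theorem without either tool. The log-likelihood ratio of two Boosting distributions is, up to a constant, a linear combination of margins of base hypotheses, so it is automatically under control on every $\varepsilon$-approximation. The central estimate then takes one line. We also give a short, self-contained proof of the accompanying lower bound.

## 1 Introduction

Boosting builds an accurate classifier from many classifiers that barely beat random guessing. AdaBoost [Freund and Schapire, 1997] does so by repeatedly training a base learner and shifting weight toward the examples it gets wrong. Each training problem depends on the previous answer, so it is natural to ask how many of these sequential rounds can be traded for parallel work. Da Cunha, Høgsgaard and Larsen [2024] determined the tradeoff. This paper gives a simpler proof of their result.

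**Weak-to-Strong Learning.** Let $c\colon\mathcal X\to\{-1,1\}$ be an unknown concept and write $\mathcal L_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$. We mostly work with the *edge*
$$\operatorname{edge}_D(h)=\mathbb E_{x\sim D}[c(x)h(x)],$$
which is linear in $h$ and equals $1-2\mathcal L_D(h)$ when $h$ takes values in $\{-1,1\}$.

For $0<\gamma<1/2$, a *$\gamma$-weak learner* $\mathcal W$ maps each distribution $D$ to a hypothesis $h\in\mathcal H$ with $\mathcal L_D(h)\le 1/2-\gamma$, that is, with $\operatorname{edge}_D(h)\ge2\gamma$. If it is randomized, its calls use independent randomness. Let $d\ge1$ be the VC-dimension of $\mathcal H$, and let $\pm\mathcal H$ consist of the members of $\mathcal H$ and their negations.

A *weak-to-strong learner* receives a labelled training set $S\sim\mathcal D^m$, queries $\mathcal W$ on distributions over $S$, and outputs a classifier that should have small loss under $\mathcal D$. In upper bounds we assume $m\ge2d$, since otherwise $d/(\gamma^2m)>1$ and there is nothing to guarantee.

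**Parallel Weak-to-Strong Learning.** Following Karbasi and Larsen [2024], a learner has *parallel complexity* $(p,t)$ if it works in $p$ rounds of at most $t$ queries, and each round's queries depend only on the data, its own randomness and the answers from earlier rounds.

AdaBoost has parallel complexity $(O(\gamma^{-2}\ln m),1)$. Karbasi and Larsen matched its accuracy in one round with $\exp(O(d\gamma^{-2}\ln m))$ queries. Lyu, Wu and Yang [2024] used bagging to save a factor $R\le1/(2\gamma)$ in rounds with $t=\exp(O(dR^2))\ln(1/\gamma)$. Da Cunha et al. [2024] reduced the exponent to $O(dR)$ for every $R$, and strengthened the lower bounds of both earlier papers.

**Our Contributions.** We give a new proof of the main theorem of da Cunha et al. [2024].

**Theorem 1.1.** *Let $\mathcal W$ be a $\gamma$-weak learner for $c$ whose hypothesis set has VC-dimension $d$, and let $0<\delta<1$. For every $R\in\mathbb N$, Algorithm 1 gives a weak-to-strong learner $\mathcal A_R$ with parallel complexity*
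$$p=\Big\lceil\frac{4\ln m}{\gamma^2R}\Big\rceil,\qquad t=e^{O(dR)}\cdot\ln\frac{\ln m}{\delta\gamma^2}.$$
*For every distribution $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$ and the randomness of $\mathcal A_R$,*
$$\mathcal L_{\mathcal D}(\mathcal A_R(S))=O\Big(\frac{d\ln(m)\ln(m/d)+\ln(1/\delta)}{\gamma^2m}\Big).$$

The difficulty is to show that a subsample drawn at the start of a round has probability $e^{-O(dR)}$ of approximating the distribution reached up to $R$ Boosting steps later. The original proof controls the log-likelihood ratio of the two distributions *in expectation*, as a KL divergence. It evaluates this divergence by a telescoping sum, distinguishes three cases inside an induction, and recovers a probability from the Donsker–Varadhan formula with a tuned parameter.

We observe that the ratio is bounded *pointwise* on the very subsamples that we want to draw. Summing over them gives the probability directly (Lemma 2.4), and a union bound completes the analysis of a round. Our only outside ingredients are two classical VC bounds, both of which the original proof also uses.

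For completeness we also reprove the companion lower bound, which plays no part in the proof of Theorem 1.1.

**Theorem 1.2.** *For a universal constant $C$, let $0<\gamma<1/C$ and $d,m\ge C$. For each weak-to-strong learner with parallel complexity $(p,t)$ there are a domain, a distribution, a concept and a $\gamma$-weak learner with hypothesis set of VC-dimension $d$ on which expected loss at most $m^{-0.01}$ forces*
$$p\ge\min\{e^{\Omega(d)},\Omega(\gamma^{-2}\ln m)\},\quad\text{or}\quad t\ge\exp(e^{\Omega(d)}),\quad\text{or}\quad p\ln t=\Omega(\gamma^{-2}d\ln m).$$

**Other Related Work.** The algorithm and the hard instance are not new. Simulating Boosting steps on bagged hypotheses is due to Lyu et al. [2024]. Da Cunha et al. [2024] saw that one may stop once a round has made enough progress, and that the negation of an earlier hypothesis may supply the next step. We use both ideas. Bounding a probability from below by changing measure on a typical set is the classical tilting argument behind Cramér's theorem [Dembo and Zeitouni, 1998]. What we add is that the $\varepsilon$-approximations already form such a typical set.

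## 2 Upper Bound

We regard repeated points of $S$ as distinct elements. Put $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$. For $F\colon\mathcal X\to\mathbb R$, define the exponential loss and the Boosting distribution on $S$ by
$$Z(F)=\sum_{x\in S}e^{-\alpha c(x)F(x)},\qquad D_F(x)=\frac{e^{-\alpha c(x)F(x)}}{Z(F)}.$$
Let $n=\lceil C_{\mathrm n}d/\gamma^2\rceil$, where the universal constant $C_{\mathrm n}\ge1$ is fixed after Theorem 2.3.

> **Algorithm 1: Parallel Boosting**
>
> **Input:** training set $S$, weak learner $\mathcal W$, integers $p,R,t$ with $R$ dividing $t$.
>
> 1. Set $F\gets0$.
> 2. Repeat for $p$ rounds:
>    - Set $F_0\gets F$.
>    - In parallel for $r\in[R]$ and $j\in[t/R]$, draw $T_{r,j}\sim D_{F_0}^n$ independently and set $h_{r,j}\gets\mathcal W(\operatorname{Uniform}(T_{r,j}))$. The subsamples and answers with first index $r$ form *batch* $r$.
>    - For *steps* $r=1,\dots,R$: if some $h\in\{\pm h_{s,j}:s\le r,\ j\in[t/R]\}$ has $\operatorname{edge}_{D_F}(h)\ge\gamma$, take the first such $h$ and set $F\gets F+h$.
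> 3. Let $g$ be $F$ divided by the number of hypotheses added, or $0$ if none was added. Return $\operatorname{sign}(g)$.

This is the algorithm analyzed by da Cunha et al. [2024]. Their pseudocode lists only $\pm h_{r,j}$ as candidates at step $r$, but their proof also selects negations of hypotheses from earlier steps, so we include the earlier batches explicitly.

As in their paper, the goal is a margin guarantee. Their version of the next statement has $16$ in place of $7$.

**Theorem 2.1.** *For every training set $S$ of size $m$, if*
$$p\ge\frac{4\ln m}{\gamma^2R}\qquad\text{and}\qquad t\ge e^{7C_{\mathrm n}dR}\cdot R\ln\frac{pR}{\delta},$$
*then with probability at least $1-\delta$, Algorithm 1 ends with $c(x)g(x)\ge\gamma/8$ for all $x\in S$.*

Margins give generalization through the standard min-margin bound, which we state in its form for VC classes.

**Theorem 2.2** (Breiman [1999]; see also Gao and Zhou [2013]). *Let $0<\theta\le1$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every convex combination $g$ of members of $\pm\mathcal H$ with $c(x)g(x)\ge\theta$ on all of $S$ satisfies*
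$$\mathcal L_{\mathcal D}(\operatorname{sign}(g))=O\Big(\frac{d\ln(m)\ln(m/d)+\ln(1/\delta)}{\theta^2m}\Big).$$

To obtain margins we drive $Z(F)$ down. The usual AdaBoost calculation (Appendix A) shows that $\alpha\le2\gamma$ and that, for $h\in\pm\mathcal H$,
$$\operatorname{edge}_{D_F}(h)\ge\gamma\quad\Longrightarrow\quad Z(F+h)\le e^{-\gamma^2/2}Z(F).\tag{1}$$
Such hypotheses come from subsamples that resemble $D_F$. Below, a tuple $T$ used as a subscript stands for $\operatorname{Uniform}(T)$.

**Definition 1.** A tuple $T$ is an *$\varepsilon$-approximation* for $D$ if $|\mathcal L_T(h)-\mathcal L_D(h)|\le\varepsilon$ for all $h\in\mathcal H$. We call $T$ *good for $D$* if it is a $\gamma/2$-approximation, or equivalently if
$$|\operatorname{edge}_T(h)-\operatorname{edge}_D(h)|\le\gamma\qquad\text{for all }h\in\pm\mathcal H.$$

**Theorem 2.3** (Talagrand [1994]; Li, Long and Srinivasan [2001]). *For a universal constant $C$, any distribution $D$ and any $0<\varepsilon,\delta<1$, a tuple of at least $C(d+\ln(1/\delta))/\varepsilon^2$ independent draws from $D$ is an $\varepsilon$-approximation for $D$ with probability at least $1-\delta$.*

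Fix $C_{\mathrm n}\ge1$ so that $T\sim D^n$ is always good for $D$ with probability at least $1/2$, and put $q=e^{-7C_{\mathrm n}dR}$. The algorithm samples from $D_{F_0}$ but needs tuples that are good for $D_F$. The next lemma bridges this gap.

**Lemma 2.4.** *Let $F=F_0+h_1+\dots+h_k$, where $0\le k\le R$ and each $h_s\in\pm\mathcal H$. Suppose that*

*(a) $Z(F)\ge e^{-\gamma^2R/2}Z(F_0)$, and*

*(b) $\operatorname{edge}_{D_F}(h_s)\ge-\gamma$ for every $s\in[k]$.*

*Then $T\sim D_{F_0}^n$ is good for $D_F$ with probability at least $q$.*

*Proof.* Let $T\in S^n$ be good for $D_F$. By (b), $\operatorname{edge}_T(h_s)\ge-2\gamma$ for every $s$. Multiplying the ratios $D_{F_0}(x)/D_F(x)$ over the entries of $T$, and using (a) and $\alpha\le2\gamma$, we get
$$\frac{D_{F_0}^n(T)}{D_F^n(T)}=\Big(\frac{Z(F)}{Z(F_0)}\Big)^{n}\exp\Big(\alpha n\sum_{s=1}^k\operatorname{edge}_T(h_s)\Big)\ge\exp\Big(-\frac{n\gamma^2R}2-4n\gamma^2R\Big).$$
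Since $n\gamma^2\le\frac54C_{\mathrm n}d$, this is at least $e^{-6C_{\mathrm n}dR}$. The good tuples have mass at least $1/2$ under $D_F^n$, so they have mass at least $\frac12e^{-6C_{\mathrm n}dR}\ge q$ under $D_{F_0}^n$. ∎

The two assumptions cost nothing. If (a) fails, the round has already reached its target. If (b) fails, some $-h_s$ can serve as the next hypothesis.

**Lemma 2.5.** *Given any outcome of the earlier rounds, a round ends with $Z(F)\le e^{-\gamma^2R/2}Z(F_0)$ except with probability at most $Re^{-qt/R}$.*

*Proof.* Call a step *stuck* if it adds no hypothesis although $Z(F)>e^{-\gamma^2R/2}Z(F_0)$. By (1), $Z(F)$ never increases and $R$ additions reach the target. A round that misses the target therefore has a stuck step, and it suffices to show that step $r$ is stuck with probability at most $e^{-qt/R}$.

Condition on batches $1,\dots,r-1$. This fixes the function $F=F_0+h_1+\dots+h_k$ at the start of step $r$. The step can be stuck only if (a) holds and, since each $-h_s$ is a candidate, only if (b) holds.

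In that case, by Lemma 2.4, each of the $t/R$ independent tuples of batch $r$ is good for $D_F$ with probability at least $q$. A good $T_{r,j}$ gives
$$\operatorname{edge}_{D_F}(h_{r,j})\ge\operatorname{edge}_{T_{r,j}}(h_{r,j})-\gamma\ge\gamma,$$
and then a hypothesis is added. So the step is stuck with probability at most $(1-q)^{t/R}\le e^{-qt/R}$. ∎

Theorems 2.1 and 1.1 now follow by a union bound over the rounds and the usual passage from exponential loss to margins. Appendix B gives these few lines.

## 3 Overview of the Lower Bound

We use the hard instance of Lyu et al. [2024] and da Cunha et al. [2024], which goes back to Karbasi and Larsen [2024]. The concept is uniformly random. For each round, the weak learner holds a fresh block of hypotheses. Many are uniformly random, and a few are slightly biased toward the concept. If the blocks can answer all queries, then the learner's only information about an unseen label is a short sequence of biased coin flips.

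The main task is to show that a block is very likely to answer a fixed query. Earlier proofs separate spread-out queries from concentrated ones and use a different tail estimate for each. For the concentrated ones, Karbasi and Larsen use an inequality of Montgomery-Smith [1990]. Da Cunha et al. refer to the proofs of Lyu et al. for this step.

We avoid the distinction. By symmetrization, on *every* query the probability that a biased hypothesis fails is at most $24$ times the probability $\varepsilon$ that a uniform one succeeds. A block of $N$ uniform and $K$ biased hypotheses then fails with probability at most $(1-\varepsilon)^N(24\varepsilon)^K$. When $N$ is much larger than $K$, this is small for every $\varepsilon$. The full proof is in Appendix C.

## 4 Conclusion

The $\varepsilon$-approximation property does two jobs in parallel Boosting. It transfers the weak learner's edge from a subsample to the current distribution, and it bounds the cost of drawing that subsample from an outdated distribution. The second use is what shortens the proof. Our arguments do not determine whether the doubly exponential alternative in Theorem 1.2 is necessary.

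## A Auxiliary Results

**Claim 1.** *We have $\alpha\le2\gamma$, and (1) holds.*

*Proof.* First, $\alpha=\frac12\ln\big(1+\frac{2\gamma}{1-\gamma}\big)\le\frac{\gamma}{1-\gamma}\le2\gamma$. Second, $e^{-\alpha y}=(1-\gamma y)/\sqrt{1-\gamma^2}$ for $y=\pm1$. Hence, if $\operatorname{edge}_{D_F}(h)\ge\gamma$,
$$\frac{Z(F+h)}{Z(F)}=\frac{1-\gamma\operatorname{edge}_{D_F}(h)}{\sqrt{1-\gamma^2}}\le\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}.\qquad∎$$

## B Detailed Proofs

### B.1 Proof of Theorem 2.1

By Lemma 2.5, all $p$ rounds reach their target except with probability $pRe^{-qt/R}\le\delta$. Since $Z(0)=m$, the final $F$ then satisfies, for each $x\in S$,
$$e^{-\alpha c(x)F(x)}\le Z(F)\le me^{-\gamma^2pR/2}\le e^{-\gamma^2pR/4}.$$
As $\alpha\le2\gamma$, this gives $c(x)F(x)\ge\gamma pR/8$. At most $pR$ hypotheses were added, so $c(x)g(x)\ge\gamma/8$. ∎

### B.2 Proof of Theorem 1.1

Take $p=\lceil4\ln m/(\gamma^2R)\rceil$ and $t=R\lceil q^{-1}\ln(2pR/\delta)\rceil$. Theorems 2.1 and 2.2, each with failure probability $\delta/2$ and the latter with $\theta=\gamma/8$, give the loss bound. Since $\gamma^{-2}\ln m\ge e$ and $pR\le5R\gamma^{-2}\ln m$,
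$$\ln\frac{2pR}{\delta}\le\big(1+\ln(10R)\big)\ln\frac{\ln m}{\delta\gamma^2},$$
so $t$ has the stated form. ∎

## C Lower Bound

Assume $\gamma\le1/12$. Given $c$ on a finite domain, call a random hypothesis $h$ *biased* if the signs $c(x)h(x)$ are independent with mean $6\gamma$, and *uniform* if they are independent with mean $0$. The following lemma combines symmetrization with the fourth moment method [Berger, 1997].

**Lemma C.1.** *Fix $c$ and a distribution $Q$. If $b$ is biased and $u$ is uniform, then*
$$\Pr[\operatorname{edge}_Q(b)<2\gamma]\le24\Pr[\operatorname{edge}_Q(u)\ge2\gamma].$$

*Proof.* Let $b'$ be an independent copy of $b$, and put $Y=\operatorname{edge}_Q(b')-6\gamma$ and $\sigma^2=\mathbb EY^2>0$. A sign with mean $\beta=6\gamma\le1/2$ has variance $1-\beta^2$ and fourth central moment $(1-\beta^2)(1+3\beta^2)\le3(1-\beta^2)^2$. By independence, $\mathbb EY^4\le3\sigma^4$. Hölder's inequality, $\mathbb EY=0$ and Cauchy–Schwarz give
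$$\frac{\sigma}{\sqrt3}\le\frac{\sigma^3}{\sqrt{\mathbb EY^4}}\le\mathbb E|Y|=2\,\mathbb E[Y\mathbf 1_{Y>0}]\le2\sigma\sqrt{\Pr[Y>0]}.$$
Thus $\Pr[\operatorname{edge}_Q(b')>6\gamma]\ge1/12$, and $v=(b'-b)/2$ satisfies
$$\Pr[\operatorname{edge}_Q(v)>2\gamma]\ge\tfrac1{12}\Pr[\operatorname{edge}_Q(b)<2\gamma].$$
The values of $v$ are independent, symmetric and in $\{-1,0,1\}$. Replacing its zeros by fresh uniform signs therefore produces a uniform hypothesis. Given $v$, the resulting change in edge is symmetric, so it is nonnegative with probability at least $1/2$. ∎

*Proof of Theorem 1.2.* Let $\kappa=10^{-5}$ and suppose that
$$p\le\min\{e^{d/8},\kappa\gamma^{-2}\ln m\},\qquad\ln t\le e^{d/8},\qquad p\ln t\le\kappa\gamma^{-2}d\ln m.$$
For $C$ large enough, we construct an instance with expected loss greater than $m^{-0.01}$.

*The instance.* Set $K=\lceil\frac4d\ln(4pt)\rceil$ and $N=9K\lceil e^{d/4}\rceil$. The assumptions give
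$$K\le2+\tfrac4d\ln t\le e^{d/8}\qquad\text{and}\qquad pK\le6\kappa\gamma^{-2}\ln m.\tag{2}$$
Let $M=\max\{m,d\}$, let $\mathcal D$ be uniform on $\mathcal X=[2M]$, and draw $c$ uniformly at random. Draw blocks $B_1,\dots,B_p$, each with $N$ uniform and $K$ biased hypotheses, all independent given $c$. The weak learner returns the first hypothesis with edge at least $2\gamma$ in the list $B_1,\dots,B_p,c$.

The list has $p(N+K)+1=O(e^{d/2})$ entries, which is at most $2^d$, so its VC-dimension is at most $d$. Adding one hypothesis raises the VC-dimension by at most one, so we can pad with unused hypotheses to make it exactly $d$.

*The blocks usually suffice.* Fix $c$ and a query $Q$, and let $\varepsilon=\Pr[\operatorname{edge}_Q(u)\ge2\gamma]$. By Lemma C.1 and $ze^{-z}\le1/e$, a block contains no valid answer to $Q$ with probability at most
$$(1-\varepsilon)^N(24\varepsilon)^K\le\big(24\varepsilon e^{-\varepsilon N/K}\big)^K\le(9K/N)^K\le e^{-dK/4}\le\frac1{4pt}.$$

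Consider a truncated run, which aborts with output $f\equiv1$ if, for some $i$, a query of round $i$ has no valid answer in $B_1,\dots,B_i$. Otherwise its output $f$ is that of the real run. Given $S$, $c$, the learner's randomness and $B_1,\dots,B_{i-1}$, the queries of round $i$ in the truncated run are fixed, while $B_i$ retains its law. By a union bound, the run aborts with probability at most $1/4$. Since queries are supported on $S$, the output $f$ is determined by $S$, the labels on $S$, the blocks and the learner's randomness.

*Many labels stay hidden.* Let $P_\pm$ be the law of the $pK$ biased predictions at a point with label $\pm1$, and let $\omega=\sum_y\min\{P_+(y),P_-(y)\}$. By Cauchy–Schwarz, as in Le Cam [1973], and by (2),
$$2\omega\ge\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=(1-36\gamma^2)^{pK}\ge e^{-72\gamma^2pK}\ge m^{-0.005}.$$

Both $P_+$ and $P_-$ contain the distribution $P_0=\min\{P_+,P_-\}/\omega$ as a mixture component of weight $\omega$. We may therefore generate the biased predictions as follows. Mark each point with probability $\omega$, independently of everything else. Draw the predictions at marked points from $P_0$, and at any other point $x$ from the remaining component of $P_{c(x)}$.

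Given the marks and everything that determines $f$, the labels of marked points outside $S$ are independent and uniform. So, given $S$, the number of these points on which $f$ errs is binomial with mean
$$\mu=|\mathcal X\setminus S|\,\omega/2\ge M\omega/2\ge16.$$
By Chebyshev's inequality, it is less than $\mu/2$ with probability at most $4/\mu\le1/4$.

With probability at least $1/2$, then, the run does not abort and its output has loss at least $\mu/(4M)\ge\omega/8$. The expected loss of the real run is thus at least $\omega/16\ge m^{-0.005}/32>m^{-0.01}$. By averaging, the same holds for some fixed choice of $c$ and the blocks. ∎
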